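\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ms}{\widehat m^{\star}_{\psi,n,h}}

\begin{document}

\title{\bf Uniform laws of the logarithm for censored regression with
unbounded Kaplan--Meier weights: the exact bandwidth threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximal deviation of Inverse Probability of Censoring Weighted
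(I.P.C.W.) kernel regression estimators when the weights are unbounded. Under a
moment condition and a mild tail condition, this deviation is almost surely
equivalent, uniformly in the bandwidth, to the larger of the usual logarithmic
term and the largest summand of the estimator. For asymptotically proportional
hazards, we prove an exact iterated logarithm law for the largest Kaplan--Meier
weight. It yields a necessary and sufficient bandwidth condition, with an
explicit constant, for the law of the logarithm. The condition allows bandwidths
at which the law fails for the estimator built on the true censoring
distribution. Finally, a studentized law of the logarithm is shown to need no
link between the tails and the bandwidth, and to provide almost sure
simultaneous confidence bands.

\medskip\noindent{\bf Key words:} censored regression, Kaplan--Meier weights,
laws of the logarithm, self-normalization, uniformity in bandwidth.
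\end{abstract}

\section{Introduction-Motivations}

A simple way to estimate a regression function from right-censored data is to
divide each uncensored response by the Kaplan--Meier estimate of its probability
of being observed, and then to smooth. Maillot and Viallon \cite{MV} found the
exact almost sure size of the maximal deviation of this I.P.C.W. estimator. It is
$\sigma\{2\log(1/h^d)/(nh^d)\}^{1/2}$ for an explicit $\sigma$, uniformly over a
wide range of bandwidths $h$. They assume that the response is bounded, and that
the survival function $1-G$ of the censoring variable is bounded away from zero
wherever the response contributes. This excludes, for instance, the conditional
mean of an exponential lifetime under exponential censoring. The other results on
uniform rates for this estimator and its variants that we know from the
literature keep a restriction of this kind (see \cite{DV}, \cite{GO},
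\cite{BE}). For independent responses with $p>2$ moments, the exact law is due to
Einmahl and Mason \cite{EM00} and, uniformly in the bandwidth, to Varron and Van
Keilegom \cite{VV}. Their theorems apply to I.P.C.W. estimators if $G$ is known
and $nh^d\gg n^{2/p}\{\log(1/h)\}^{1-2/p}$.

Here we remove both boundedness assumptions of \cite{MV}, and we locate the point
at which the law of the logarithm breaks down. The usual reduction to a known $G$
cannot locate it. In the proportional hazards model with a proportion $\gamma$ of
censored data, the largest true weight exceeds $(n\log n)^\gamma$ infinitely
often. We show that the largest Kaplan--Meier weight has the smaller upper
envelope $C_\gamma n^\gamma(\log\log n)^{1-\gamma}$, and we compute $C_\gamma$.
The two estimators therefore have different thresholds. Estimated weights are
known to reduce asymptotic variances (see \cite{RR}). The effect found here is of
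another kind, since $\sigma$ is the same for both estimators.

Several of our tools are borrowed. The treatment of local empirical processes
follows \cite{EM00}, \cite{DM04} and \cite{EM05}. Lemma \ref{lemKM} is close to
the bounds on increasing intervals of Cs\"org\H{o} \cite{Cs} and Gin\'e and
Guillou \cite{GG99}. The control of large summands by the Cauchy--Schwarz
inequality comes from the theory of self-normalized sums (see \cite{GK},
\cite{Sh}). The computation of $C_\gamma$ is analogous to that of the tails of
random Euler products in \cite{GS}.

Section 2 gives the notations and hypotheses, and Section 3 the three main
theorems. In Section 4 we compare estimated and true weights, treat the
conditional distribution function on the whole line, and build confidence bands.
The proofs are in Section 5.

\section{Notations and hypotheses}

Let $(X_i,Y_i,C_i)$, $i\ge1$, be independent copies of
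$(X,Y,C)\in\R^d\times\R\times\R$. One observes $\xi_i=(X_i,Z_i,\delta_i)$, where
$Z_i=\min(Y_i,C_i)$ and $\delta_i=\1\{Y_i\le C_i\}$. Let $G$ and $H$ be the
distribution functions of $C$ and $Z$, let $T_H=\sup\{z:H(z)<1\}$, and put
$R_n(z)=\#\{i\le n:Z_i\ge z\}$. The true and the Kaplan--Meier weight functions
are
\[
w(z)=\frac1{1-G(z)},\qquad
w_n(z)=\prod_{i\le n:\,Z_i\le z,\ \delta_i=0}\frac{R_n(Z_i)}{R_n(Z_i)-1},
\]
and we agree that $0\cdot\infty=0$. Let $\FF$ be a pointwise measurable VC
subgraph class of functions on $\R$ (see \cite{vdVW}), with
$\Upsilon:=\sup_{\psi\in\FF}|\psi|$ finite. For $\psi\in\FF$, set
$W_i(\psi)=\delta_i\psi(Z_i)w_n(Z_i)$. The estimator of
$m_\psi(x)=\E\{\psi(Y)\mid X=x\}$ is
\[
\ms(x)=\sum_{i=1}^n\varpi_{n,h,i}(x)W_i(\psi),\qquad
\varpi_{n,h,i}(x)=\frac{K((x-X_i)/h)}{\sum_{j\le n}K((x-X_j)/h)} .
\]
As in \cite{MV}, the centering term and the variance function are
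\[
m_{\psi,h}(x)=\frac{\E\{\psi(Y)K((x-X)/h)\}}{\E K((x-X)/h)},\qquad
\sigma_\psi^2(x)=\E\{\psi^2(Y)w(Y)\mid X=x\}-m_\psi^2(x).
\]

Fix a nonempty compact set $I\subset\R^d$ which is the closure of its interior,
and let $I^\alpha$ be its closed $\alpha$-neighborhood for some $\alpha>0$. A
class with envelope $F$ is of \emph{VC type} if, for some constant $c$, every
probability measure $\mu$ with $0<\|F\|_{L_2(\mu)}<\infty$ and every $0<\e<1$, it
is covered by $(c/\e)^c$ balls of $L_2(\mu)$ with radius $\e\|F\|_{L_2(\mu)}$.
The bandwidth ranges over $\HH_n=[h'_n,h''_n]$, and $\ell_n=\log\log n$. The
following hypotheses are in force throughout the paper.

\begin{itemize}
\item[$(\mathcal I)$] $C$ is independent of $(X,Y)$, and $G$ is continuous at
every real $z\le T_H$.
\item[$(F.1)$] $X$ has a continuous and positive density $f$ on $I^\alpha$.
\item[$(F.2)$] For some $p>2$,
$\sup_{x\in I^\alpha}\E\{\Upsilon^p(Y)w^{p-1}(Y)\mid X=x\}<\infty$.
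\item[$(F.3)$] The functions $m_\psi$ and $\sigma^2_\psi$, $\psi\in\FF$, are
equicontinuous on $I^\alpha$.
\item[$(K)$] $K$ is a bounded Borel function, vanishing outside some cube
$[-\kappa,\kappa]^d$, with $\int K=1$. The class
$\{K((x-\cdot)/h):x\in\R^d,h>0\}$ is of VC type for a constant envelope.
\item[$(H.1)$] $h_n\downarrow0$ and $nh_n^d\uparrow\infty$, for $h_n=h'_n$ and
for $h_n=h''_n$.
\item[$(H.2)$] $n(h'_n)^d/\log n\to\infty$.
\item[$(H.3)$] $\log(1/h''_n)/\ell_n\to\infty$.
\item[$(\Theta)$] $\Theta$ is continuous and positive on $I$, and the random
functions $\Theta_n$ satisfy $\sup_I|\Theta_n/\Theta-1|\to0$ almost surely.
\end{itemize}
We also assume that the constant
\[
\sigma=\Big\{\int K^2\ \sup_{x\in I}\sup_{\psi\in\FF}
\frac{\Theta^2(x)\sigma^2_\psi(x)}{f(x)}\Big\}^{1/2}
\]
is positive. Set $\Phi_\psi=\delta\psi(Z)w(Z)$ and $\Phi=\delta\Upsilon(Z)w(Z)$.
By $(\mathcal I)$ and $(F.2)$, the conditional mean and variance of $\Phi_\psi$
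given $X=x\in I^\alpha$ are $m_\psi(x)$ and $\sigma_\psi^2(x)$, and
$\E(\Phi^p\mid X=x)$ is bounded.

\begin{rem}
The assumptions $({\bf A})$ and $(F.4)$ of \cite{MV} make $\Phi$ bounded, and
then $(F.2)$ holds for every $p$. Given $(F.1$-$2)$, Scheff\'e's lemma and uniform
integrability show that $(F.3)$ holds when $(X,Y)$ has a density which is
continuous in $x$ for almost every $y$.
\end{rem}

The next hypotheses are used only where they are named. For $0<u<1$, put
\[
z_u=\inf\{z:H(z)\ge1-u\},\qquad \omega(u)=w(z_u),\qquad \upsilon(u)=\Upsilon(z_u).
\]
\begin{itemize}
\item[$(H.4)$] For some $c>0$, $n(h'_n)^d\ge n^c$ for all large $n$.
\item[$(T.1)$] There are $0<\zeta<\infty$ and a compact subset $I_0$ of the
interior of $I$ such that $\p(X\in B,\Phi>y)=y^{-\zeta+o(1)}$ as $y\to\infty$,
both for $B=I_0$ and for $B=I^\alpha$.
\item[$(T.2)$] $(i)$ $H$ is continuous, and
$\p(\delta=0\mid Z=z)\to\gamma\in(0,1)$ as $z\uparrow T_H$.

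$(ii)$ $\Upsilon(Y)$ has moments of all orders, $\upsilon$ is positive near $0$,
and $\upsilon(u')/\upsilon(u)\to1$ whenever $u\to0$ and $\log u'/\log u\to1$.

$(iii)$ One of the following holds.

$(a)$ $\liminf_{z\uparrow T_H}\p(X\in B\mid Y=z)>0$ for every ball $B\subset I$.
We then set $\theta^\star=\max_I\Theta/f$.

$(b)$ There is an interior point $x_0$ of $I$ such that, for every $\e>0$ and
some $c(\e)>0$, $\p(|X-x_0|>\e\mid Y=z)=O(\{1-H(z)\}^{c(\e)})$ as
$z\uparrow T_H$. We then set $\theta^\star=\Theta(x_0)/f(x_0)$.
\end{itemize}

\begin{rem}
Condition $(T.2)(i)$ says that the hazards of $C$ and $Y$ are asymptotically
proportional. Condition $(ii)$ covers the indicators of all half-lines
$(-\infty,z]$, and $\psi(y)=y$ for exponential or Weibull tails. In case
$(iii)(a)$ long lifetimes occur at every covariate value. In case $(iii)(b)$ they
concentrate at a point of least risk, as is typical of Cox models. Together,
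$(F.2)$ and $(T.2)$ force $\gamma<1/2$.
\end{rem}

\section{Main results}

Write $r_{n,h}=\{2\log(1/h^d)/(nh^d)\}^{1/2}$, and introduce the maximal
deviations
\[
D^\pm_{n,h}=\sup_{\psi\in\FF}\sup_{x\in I}\pm\Theta_n(x)\{\ms(x)-m_{\psi,h}(x)\},
\qquad D_{n,h}=\max(D^+_{n,h},D^-_{n,h}).
\]
We say that \emph{the law of the logarithm holds} if, for both signs,
\begin{equation}\label{LL}
\lim_{n\to\infty}\sup_{h\in\HH_n}\big|D^\pm_{n,h}/r_{n,h}-\sigma\big|=0
\quad\text{almost surely.}
\end{equation}
This implies the conclusion of Theorem 3.1 in \cite{MV}. Our first theorem
involves the largest summand of the estimator,
\[
J_{n,h}=\sup_{\psi\in\FF}\sup_{x\in I}\max_{i\le n}
\Theta_n(x)\,|\varpi_{n,h,i}(x)W_i(\psi)|,
\]
which can be computed from the data.

\begin{theo}\label{th1}
$(i)$ Almost surely, $\liminf_n\inf_{h\in\HH_n}D^\pm_{n,h}/r_{n,h}\ge\sigma$.

$(ii)$ The law of the logarithm holds if $\Phi$ is bounded. It also holds under
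$(H.4)$ if $\sup_{h\in\HH_n}J_{n,h}/r_{n,h}\to0$ almost surely. In particular it
holds if $n^{2/p}\ell_n^2=O\big(n(h'_n)^d\log(1/h'_n)\big)$.

$(iii)$ Under $(H.4)$ and $(T.1)$, almost surely,
\begin{equation}\label{two}
\lim_{n\to\infty}\sup_{h\in\HH_n}
\Big|\frac{D_{n,h}}{\max(\sigma r_{n,h},\,J_{n,h})}-1\Big|=0 .
\end{equation}
\end{theo}

The bounded case of $(ii)$ already shows that the integrability and bandwidth
conditions $({\bf A})(ii)(a)$ and $({\bf A})(ii)(c)$ of \cite{MV} can be dropped.
The next theorem evaluates the second term in (\ref{two}). Under $(T.2)$, put
$\beta=1-\gamma$ and
\begin{gather*}
C_\gamma=\Big(\frac e\beta\Big)^{\beta}
\exp\int_0^\infty\Big\{\log\big(\gamma+\beta e^{-1/s}\big)
+\frac\beta s\1\{s>1\}\Big\}ds,\\
c^\star=C_\gamma\,\theta^\star\sup|K|,\qquad
a_n=\upsilon(1/n)\,\ell_n\,\omega(\ell_n/n).
\end{gather*}
The integrand is bounded, and is $O(s^{-2})$ at infinity.

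\begin{theo}\label{th2}
Assume $(H.4)$ and $(T.2)$. Then $(T.1)$ holds and, almost surely,
\begin{equation}\label{Jlil}
\limsup_{n\to\infty}\sup_{h\in\HH_n}\frac{nh^dJ_{n,h}}{a_n}
=\limsup_{n\to\infty}\inf_{h\in\HH_n}\frac{nh^dJ_{n,h}}{a_n}=c^\star .
\end{equation}
Suppose moreover that
$a_n\{2n(h'_n)^d\log(1/(h'_n)^d)\}^{-1/2}\to\rho\in[0,\infty]$. Then, almost
surely,
\begin{equation}\label{thr}
\limsup_{n\to\infty}\sup_{h\in\HH_n}\frac{D_{n,h}}{r_{n,h}}
=\max(\sigma,\,c^\star\rho),
\end{equation}
and the law of the logarithm holds if and only if $c^\star\rho\le\sigma$.
\end{theo}

Below this threshold the law can be recovered by a random normalization. Set
\[
\widehat s_{\psi,n,h}(x)=\Big[\sum_{i=1}^n\varpi^2_{n,h,i}(x)
\{W_i(\psi)-\ms(x)\}^2\Big]^{1/2}.
\]
The last theorem uses none of $(H.4)$, $(T.1)$ and $(T.2)$. It thus covers all
the bandwidths of \cite{MV}, whatever the value of $p>2$.

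\begin{theo}\label{th3}
If $\inf_{\psi\in\FF}\inf_{x\in I}\sigma_\psi(x)>0$ then, almost surely,
\[
\lim_{n\to\infty}\sup_{h\in\HH_n}\bigg|\sup_{\psi\in\FF}\sup_{x\in I}
\frac{\pm\{\ms(x)-m_{\psi,h}(x)\}}
{\widehat s_{\psi,n,h}(x)\sqrt{2\log(1/h^d)}}-1\bigg|=0 .
\]
\end{theo}

\section{Corollaries-Applications}

\subsection{Corollaries}

Let $D^\circ_{n,h}$ be defined as $D_{n,h}$, with the true weights $w$ in place of
$w_n$.

\begin{cor}\label{cor1}
Assume $(H.4)$ and $(T.2)$, and put $a_n^\circ=\upsilon(1/n)\,\omega(1/(n\log n))$.
Then $a_n^\circ/a_n=(\log n)^{\gamma+o(1)}$. If
$\{n(h'_n)^d\log(1/h'_n)\}^{1/2}=O(a_n^\circ)$, then
\[
\limsup_{n\to\infty}D^\circ_{n,h'_n}/r_{n,h'_n}=\infty\quad\text{almost surely.}
\]
\end{cor}

Hence, over a range of values of $(h'_n)^d$ which spans a factor
$(\log n)^{2\gamma+o(1)}$, the law of the logarithm holds with Kaplan--Meier
weights and fails with the true ones. In the model of Koziol and Green \cite{KG}
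the threshold takes the following form, for the conditional distribution function
on the whole line.

\begin{cor}\label{cor2}
Let $\FF=\{\1_{(-\infty,z]}:z\in\R\}$. Assume that $H$ is continuous, that
$1-G=(1-H)^\gamma$ with $0<\gamma<1/2$, and that $(T.2)(iii)$ holds. For some
$c>0$ and all large $n$, let
\[
(h'_n)^d=c\,n^{2\gamma-1}(\log\log n)^{2-2\gamma}/\log n .
\]
Then the law of the logarithm holds if and only if
$c\ge (c^\star/\sigma)^2/(2-4\gamma)$. With the true weights it fails for every
$c$.
\end{cor}

\subsection{Almost sure simultaneous confidence bands}

\begin{cor}\label{cor3}
Let $\FF=\{\psi\}$ with $\sigma_\psi>0$ on $I$, and assume that
$\sup_I|m_{\psi,h}-m_\psi|=o(r_{n,h})$ uniformly over $h\in\HH_n$. Let $h$ be any
data-driven bandwidth which almost surely belongs to $\HH_n$ for large $n$, and
consider the band
\[
\ms(x)\pm\lambda\,\widehat s_{\psi,n,h}(x)\sqrt{2\log(1/h^d)},\qquad x\in I.
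\]
Almost surely, for all large $n$, it contains $m_\psi(x)$ for every $x\in I$ if
$\lambda>1$, and it misses $m_\psi(x)$ for some $x\in I$ if $0<\lambda<1$.
\end{cor}

\subsection{Illustration: exponential lifetimes}

Let $d=1$, $\psi(y)=y$ and $Y=\mu(X)+E$, where $\mu\ge0$ is bounded and
continuous. Take $X$, $E$ and $C$ independent, $X$ satisfying $(F.1)$, and $E$
and $C$ exponential with rates $3/5$ and $2/5$. The theorem of \cite{MV} does not
apply at any bandwidth.

Here $(F.2$-$3)$ hold with $2<p<5/2$. For large $z$, $1-H(z)$ is proportional to
$e^{-z}$ and the law of $X$ given $Y=z$ does not depend on $z$. Thus $(T.2)$
holds with $\gamma=2/5$, and $a_n$ is of exact order $n^{2/5}\ell_n^{3/5}\log n$.
Choose $h'_n=n^{-1/5}(\log n)^s$. By Theorem \ref{th2}, the law of the logarithm
holds if and only if $s>1$. With the true weights it fails for every $s\le9/5$.
Theorem \ref{th3} applies for every $s$, including the classical choice $s=0$.

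\section{Proofs}

We first control a truncated process built on the true weights, and then the
relative error of the Kaplan--Meier weights. This isolates a few exceptional
observations, whose contribution is examined separately for each theorem.

From now on, $c$ and $C$ are positive constants which may change from line to
line. Remainder terms are uniform in all indices other than $n$. Bounds on random
quantities hold almost surely for large $n$, unless a probability is given. We
abbreviate
\[
\ell=\ell_n,\qquad N=nh^d,\qquad L=\log(1/h^d),\qquad b=\sqrt{2NL}=Nr_{n,h}.
\]
By $(H.2$-$3)$, $L\le\log n$, $N/L\to\infty$ and $L/\ell\to\infty$. We write $P$
for the law of $\xi_1$, $\Phi_i$ for the value of $\Phi$ at $\xi_i$, and
$S_n(g)=\sum_{i\le n}\{g(\xi_i)-Pg\}$.

By dominated convergence, $\FF$ may be taken countable. All the classes below are
then parametrized in a jointly measurable way, and measurability is settled as in
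\cite{GG02}. We use freely the stability of VC type classes under sums, products
and multiplication by a fixed function.

\subsection{The truncated process}

Let $\nu$ run through the powers of $2$, and let $\nu\le n<2\nu$. By $(H.1)$,
$\HH_n\subset[h'_\nu/2,h''_\nu]$. A \emph{block} $Q$ is given by a scale
$h_Q=2^{-j}\in[h'_\nu/2,2h''_\nu]$ and a cube of the grid of mesh $h_Q$ which
meets $I$. It consists of the pairs $(x,h)$ with $x\in I$ in that cube and
$h_Q/2<h\le h_Q$. Its \emph{window} $B_Q$ is the cube enlarged by $\kappa h_Q$ on
each side. A subscript $Q$ on $N$, $L$, $b$, or on $M$ below, means evaluation at
$(\nu,h_Q)$.

There are $O(\log\nu)$ scales, $O(e^{L_Q})$ blocks of scale $h_Q$, and $O(\nu)$
blocks in all. A point lies in $O(1)$ windows of each scale. By $(H.3)$,
\begin{equation}\label{sum}
\sum_\nu\sum_Qe^{-(1+\e)L_Q}\le C_\e\sum_\nu(h''_\nu)^{d\e}<\infty
\qquad\text{for every }\e>0 .
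\end{equation}

\begin{lem}\label{lemEP}
For each $\nu$ and $Q$, let $\GG_Q$ be a class of VC type, with a constant
independent of $\nu$ and $Q$. Assume that its envelope satisfies
$PF_Q^2\le Ch_Q^d$ and $\sup F_Q=o(\sqrt{N_Q/L_Q})$. Then, uniformly over $Q$ and
$g\in\GG_Q$,
\[
|S_n(g)|\le\sqrt{2nL_QPg^2}+o(b_Q).
\]
\end{lem}

\begin{proof}
Fix $0<\e<1$, and take a net of $\GG_Q$ in $L_2(P)$ with radius $\e h_Q^{d/2}$
and $O_\e(1)$ elements. Apply Fact \ref{fact} of the Appendix, with
$v=2\e^2N_Q$ and $y=2L_Q$, to the differences $g-g'$ of norm at most this radius.
Outside an event of probability $Ce^{-2L_Q}$, they satisfy
$\max_{n\le2\nu}|S_n(g-g')|\le C\e b_Q$, with $C$ independent of $\e$.

Let $g$ belong to the net, let $n'\le2\nu$ and put $v=n'Pg^2\le CN_Q$. The maximal
form of Bernstein's inequality gives
\[
\p\Big\{\max_{n\le n'}|S_n(g)|>\sqrt{2vL_Q}+\e b_Q\Big\}
\le2\exp\Big\{-L_Q\frac{v+\e^2N_Q}{v+o(N_Q)}\Big\}\le2e^{-(1+c\e^2)L_Q}.
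\]
We use this for $O(1/\e)$ values of $n'$, spaced by at most $\e\nu$. By
(\ref{sum}) and the Borel--Cantelli lemma, the stated bound holds with remainder
$C\e b_Q$. It remains to let $\e\downarrow0$.
\end{proof}

Fix $2<q_0<q<p$, and define the truncation level $M=M_{n,h}=(N/L)^{1/q}$. Then
\begin{equation}\label{M}
M\to\infty,\qquad M\le M^{q_0/2}=o(\sqrt{N/L}),\qquad NM^{-p}=LM^{q-p}=o(L).
\end{equation}
On each block, $M_Q/C_0\le M\le C_0M_Q$ for a constant $C_0$. For $t=(x,h,\psi)$,
put $K_t=K((x-\cdot)/h)$, $m_t=m_{\psi,h}(x)$,
$s_t^2=s^2(x,\psi)=\sigma^2_\psi(x)f(x)\int K^2$, and
\[
g_{t,M'}=K_t(X)(\Phi_\psi-m_t)\1\{\Phi\le M'\},\qquad g_t=g_{t,M}.
\]
Without the indicator, this function has mean zero. Hence $(F.1$-$2$-$3)$ and
(\ref{M}) give, for $M'\ge M/2$,
\begin{equation}\label{mom}
n|Pg_{t,M'}|\le CNM^{1-p}=o(b),\qquad Pg_{t,M'}^2=h^d\{s_t^2+o(1)\}.
\end{equation}

The functions $g_{t,M'}$ with $(x,h)\in Q$ and $M'\le C_0M_Q$ satisfy the
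assumptions of Lemma \ref{lemEP}, with envelope
$C(1+\Phi)\1\{\Phi\le C_0M_Q,X\in B_Q\}$. So do their differences and the
functions $g_{t,M'}^2/M_Q$. The lemma also applies to $K_t(X)$, to
$\1\{X\in B_Q\}$ and to $M_Q^{-q_0/2}\Phi^{q_0}\1\{\Phi\le C_0M_Q,X\in B_Q\}$.
Since $M^{q_0/2}b=o(N)$, we obtain, for $(x,h)\in Q$,
\begin{gather}
|S_n(g_t)|\le\{s_t+o(1)\}b,\qquad
\sum_{i\le n}g_t^2(\xi_i)=N\{s_t^2+o(1)\},\label{up}\\
\sum_{i\le n}K_t(X_i)=N\{f(x)+o(1)\},\qquad
\sum_{i\le n:\,X_i\in B_Q}\big(1+\Phi_i^{q_0}\1\{\Phi_i\le M\}\big)\le CN.
\label{den}
\end{gather}

\subsection{The Kaplan--Meier weights}

Put $\bar H(z)=\p(Z\ge z)$ and $U_i=\bar H(Z_i)$, so that $\p(U_i\le u)\le u$.

\begin{lem}\label{lemKM}
There are constants $A_0$ and $C$ such that, almost surely for large $n$,
\begin{itemize}
\item[$(i)$] $\#\{i\le n:U_i\le u\}\le Cnu$ for all $u\ge A_0\ell/n$;
\item[$(ii)$] $|\log\{w_n(z)/w(z)\}|\le C\{\ell/(n\bar H(z))\}^{1/2}$ whenever
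$\bar H(z)\ge A_0\ell/n$;
\item[$(iii)$] $\delta_iw_n(Z_i)\le C\ell\,w(Z_i)$ for all $i\le n$.
\end{itemize}
\end{lem}

\begin{proof}
Let $u_j=2^{-j}$ and $E_j=\{z:u_j/2<\bar H(z)\le u_j\}$, which is an interval. We
need only the $O(\log\nu)$ indices $j\ge0$ with $\nu u_j\ge A_0\ell_\nu/2$. Put
$\Lambda=\log w$. By $(\mathcal I)$, $\p(\delta=0,Z\in dz)=\bar H(z)\Lambda(dz)$.
Therefore $\Lambda(E_j)\le2$, and the functions
\[
\mu_{j,z}=(1-\delta)\1\{Z\in E_j,Z\le z\}
-\Lambda\big(E_j\cap(-\infty,\min(z,Z)]\big)
\]
have mean zero and envelope $3\cdot\1\{\bar H(Z)\le u_j\}$. They form a class of
VC type, since both terms are monotone in $z$. If $A_0$ is large, Chernoff's
bounds and Fact \ref{fact} show that, with probability at least
$1-C(\log\nu)^{-3}$,
\[
\#\{i\le2\nu:U_i\le u_j\}\le4\nu u_j,\qquad
\inf_{E_j}R_\nu\ge\frac{\nu u_j}4,\qquad
\max_{n\le2\nu}\sup_z|S_n(\mu_{j,z})|\le C\sqrt{\nu u_j\ell_\nu}.
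\]
By the Borel--Cantelli lemma, these bounds hold for all our indices $j$ and all
large $\nu$. The first one gives $(i)$.

Let $\Lambda_n(z)=\sum_{Z_i\le z}(1-\delta_i)/R_n(Z_i)$. The contribution of
$E_j$ to $\Lambda_n(z)-\Lambda(z)$ is the integral of $1/R_n$ over
$E_j\cap(-\infty,z]$ with respect to $z'\mapsto S_n(\mu_{j,z'})$. The integrand
is monotone and at most $4/(\nu u_j)$. An integration by parts bounds the
contribution by $C\{\ell/(\nu u_j)\}^{1/2}$. Next,
$0\le\log\{R/(R-1)\}-1/R\le R^{-2}$ for $R\ge2$. Replacing $\Lambda_n$ by
$\log w_n$ thus changes the contribution of $E_j$ by at most $C/(\nu u_j)$.
Summing these geometric series up to the interval which contains $z$ proves
$(ii)$.

For $(iii)$, let $\delta_i=1$ and split the product defining $w_n(Z_i)$. By
$(ii)$, the factors from observations with $U_j\ge A_0\ell/n$ have a product at
most $Cw(Z_i)$. Censored observations are almost surely untied. By $(i)$, the
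other factors are therefore of the form $R/(R-1)$, with distinct integers
$2\le R\le C\ell$. Their product is at most $C\ell$.
\end{proof}

\subsection{A decomposition}

Choose $e_n\le\ell_n^2$ such that $e_n/\ell_n\to\infty$ and
$e_n=o(\log(1/h''_n))$, as $(H.3)$ permits. Given $n$ and $h$, call observation
$i\le n$ \emph{late} if $U_i\le e_n/n$, and \emph{large} if $\Phi_i>M$. It is
\emph{exceptional} if it is late or large, and \emph{ordinary} otherwise. By
Lemma \ref{lemKM}, at most $Ce_n$ observations are late. Put
\[
\Delta_{t,i}=K_t(X_i)\{W_i(\psi)-m_t\},\qquad T_t=\sum_{i\le n}\Delta_{t,i}.
\]

\begin{prop}\label{propD}
The following hold almost surely, uniformly over $h\in\HH_n$.

$(a)$ Uniformly over $x\in I$ and $\psi\in\FF$,
\[
\sum_{i\ \rm ordinary}\Delta_{t,i}=S_n(g_t)+o(b),\qquad
\sum_{i\ \rm ordinary}\Delta_{t,i}^2=N\{s_t^2+o(1)\}.
\]

$(b)$ If $(x,h)\in Q$, the window $B_Q$ contains $o(L)$ exceptional observations.
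Under $(H.4)$ it contains $O(1)$ large observations.

$(c)$ Fix a sign, $\e>0$, $\psi\in\FF$ and $x_1\in I$ with $s(x_1,\psi)>0$. For
all large $n$ and every $h\in\HH_n$, there is an $x\in I$ with $|x-x_1|<\e$ such
that $K_t(X_i)=0$ for every exceptional $i$, and
$\pm S_n(g_t)\ge\{s(x_1,\psi)-\e\}b$.
\end{prop}

\begin{proof}
$(a)$ Let $(x,h)\in Q$, and let $\sum'$ run over the ordinary observations with
$X_i\in B_Q$. By (\ref{den}) it has at most $CN$ terms. By Lemma
\ref{lemKM}$(i)$, the $j$-th smallest of the corresponding numbers $nU_i$ is at
least $j/C$. Let $q_1<2$ be the exponent conjugate to $q_0$. Lemma
\ref{lemKM}$(ii)$, H\"older's inequality and (\ref{den}) give
\begin{align*}
{\sum}'\,\Phi_i\Big|\frac{w_n(Z_i)}{w(Z_i)}-1\Big|
&\le C\sqrt\ell\,\Big({\sum}'\Phi_i^{q_0}\Big)^{1/q_0}
\Big(\sum_{j\le CN}j^{-q_1/2}\Big)^{1/q_1}\\
&\le C\sqrt\ell\,N^{1/q_0}N^{1/q_1-1/2}=C\sqrt{\ell N}=o(b).
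\end{align*}
So $w_n$ may be replaced by $w$ in the first sum of $(a)$. The result differs
from $\sum_{i\le n}g_t(\xi_i)$ by the terms of late observations, whose total is
$O(e_nM)=o(b)$. The first claim follows from (\ref{mom}).

For the second claim, note that $w_n(Z_i)/w(Z_i)\to1$ uniformly over ordinary
observations, and that $\sum'(1+\Phi_i^2)\le CN$. Replacing $w_n$ by $w$ thus
changes the sum of squares by $o(N)$. The late observations contribute
$O(e_nM^2)=o(N)$ to $\sum g_t^2(\xi_i)$. We conclude by (\ref{up}).

$(b)$ The number of $i\le2\nu$ with $X_i\in B_Q$ and $\Phi_i>M_Q/C_0$ is binomial.
By (\ref{M}), its mean satisfies $\mu_Q\le CL_QM_Q^{q-p}=o(L_Q)$. This number is
at least $j$ with probability at most $(e\mu_Q/j)^j$. For
$j=\lceil\e L_Q\rceil$ the bound is eventually below $e^{-2L_Q}$, and (\ref{sum})
applies. The late observations number $O(e_n)=o(L)$. Under $(H.4)$, we have
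\begin{equation}\label{mu}
\max_Q\mu_Q\le\nu^{-c_1}
\end{equation}
for some $c_1>0$ and all large $\nu$. A constant $j\ge2/c_1$ then suffices, since
there are $O(\nu)$ blocks.

$(c)$ Choose a ball $B\subset I$ within distance $\e$ of $x_1$, and numbers
$s''>s'>\max\{0,s(x_1,\psi)-\e/2\}$ such that $s(\cdot,\psi)\ge s''$ on $B$. Let
$j_0$ be a large integer. First take $h$ in the grid
$\{2^{-j/j_0}:j\ge1\}\cap[h'_n,2h''_n]$, and select at least $ce^L$ points
$x\in B$ whose cubes $x+[-\kappa h,\kappa h]^d$ are disjoint.

Suppose for the moment that the sample size is Poisson with mean $n$. Call a
selected point \emph{good} if its cube contains no observation with $\Phi_i>M/2$,
and if
\[
\pm\Big\{\sum_ig_{t,M/2}(\xi_i)-nPg_{t,M/2}\Big\}\ge s'b .
\]
These two requirements concern disjoint parts of the sample space, so they are
independent. The first has probability $e^{-o(L)}$ by (\ref{M}). Since
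$ML/b\to0$, the logarithmic moment generating function of the centered sum at
$2\lambda L/b$ equals $\{\lambda^2s_t^2+o(1)\}L$ for each real $\lambda$. By the
G\"artner--Ellis theorem, the second requirement has probability at least
$\exp[-\{(s'/s'')^2+o(1)\}L]$. This is uniform, since along any sequence of
indices one may assume that $s_t$ converges.

Distinct points are good independently of each other. Hence, for some $c>0$,
fewer than $e^{cL}$ points are good with probability at most $\exp(-e^{cL}/4)$.
Conditioning the sample size to equal $n$ multiplies this bound by $O(\sqrt n)$.
By $(H.3)$, $e^{cL}\ge\log^2n$ for large $n$, so the result is summable over $n$
and over the $O(\log n)$ grid points. Almost surely, therefore, at least
$\log^2n$ points are good for large $n$. As only $O(\ell^2)$ observations are
late, the cube of some good point $x$ contains no late observation.

Now let $\tilde h\in\HH_n$, and let $h\ge\tilde h$ be the next grid point. With
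the point $x$ just found, put $\tilde t=(x,\tilde h,\psi)$. The pairs $(x,h)$ and
$(x,\tilde h)$ lie in the same block. If $j_0$ is large, then
$M_{n,\tilde h}\ge M_{n,h}/2$, so $K_{\tilde t}$ vanishes at all the observations
which are exceptional for $\tilde h$. Dilations are continuous in $L_2(\R^d)$.
With $(F.2$-$3)$, this gives
$P(g_{\tilde t}-g_{t,M/2})^2\le\{\eta(j_0)+o(1)\}h^d$, where $\eta(j_0)\to0$ as
$j_0\to\infty$. For $j_0$ large, Lemma \ref{lemEP} yields
$|S_n(g_{\tilde t}-g_{t,M/2})|\le\e b/2$. Since $b$ increases with $h$ for small
$h$, and since we may assume $\e<s(x_1,\psi)$, this proves $(c)$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

By (\ref{den}) and $(\Theta)$,
\begin{equation}\label{norm}
\begin{split}
N\Theta_n(x)\{\ms(x)-m_t\}&=\{1+o(1)\}\,\frac{\Theta(x)}{f(x)}\,T_t,\\
NJ_{n,h}&=\{1+o(1)\}\sup_{\psi,x}\max_{i\le n}
\frac{\Theta(x)}{f(x)}|K_t(X_i)W_i(\psi)|.
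\end{split}
\end{equation}
Moreover $\sup_{\psi,x}\Theta(x)s(x,\psi)/f(x)=\sigma$. Part $(i)$ thus follows
from Proposition \ref{propD}$(a)$ and $(c)$.

\medskip\noindent{\it Proof of $(ii)$.} If $\Phi$ is bounded, then eventually no
observation is large. By Lemma \ref{lemKM}$(iii)$, the late ones contribute
$O(e_n\ell)=O(\ell^3)=o(b)$ to $T_t$. Hence $T_t=S_n(g_t)+o(b)$, and (\ref{LL})
follows from (\ref{up}) and $(i)$.

Now assume $(H.4)$. The late observations which are not large contribute
$O(\ell^3M)=o(b)$ to $T_t$. Consequently
\begin{equation}\label{dec}
T_t=S_n(g_t)+\sum_{i\ \rm large}K_t(X_i)W_i(\psi)+o(b),
\end{equation}
and the sum has $O(1)$ nonzero terms. This gives
\begin{equation}\label{DJ}
D_{n,h}\le\{\sigma+o(1)\}r_{n,h}+CJ_{n,h},
\end{equation}
which proves the second assertion. Finally, $\E\,\Phi^p\1\{X\in I^\alpha\}<\infty$
implies $\max_{i\le n}\Phi_i\1\{X_i\in I^\alpha\}=o(n^{1/p})$. By Lemma
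\ref{lemKM}$(iii)$,
\begin{equation}\label{Jp}
NJ_{n,h}=o(\ell n^{1/p}).
\end{equation}
The last condition of $(ii)$ implies $(H.4)$ and $\ell n^{1/p}=O(b)$, so it is
sufficient.

\medskip\noindent{\it Proof of $(iii)$.} If $h^d\ge n^{1/p-1/2}$, then
$NJ_{n,h}=o(b)$ by (\ref{Jp}), and the claim follows from $(i)$ and (\ref{DJ}).
We may therefore assume $h^d<n^{1/p-1/2}$, so that $\log n\le CL$. Fix $\eta>0$
with $2\zeta\eta<\min(c_1,1)$, and put $b^\star=\max(b,NJ_{n,h})$.

We first bound $J_{n,h}$ from below. By $(T.1)$, the number of $i\le n$ with
$X_i\in I_0$ and $\Phi_i>n^{1/\zeta-\eta/3}$ has mean $n^{\zeta\eta/3+o(1)}$. By
Chernoff's bound it eventually exceeds the number of late observations. For one
such $i$ we thus have $w_n(Z_i)\ge w(Z_i)/2$. Take $x=X_i+hu$, where $u$ is fixed
with $K(u)\ne0$. This point belongs to $I$ for large $n$, and we obtain
\begin{equation}\label{Jlow}
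NJ_{n,h}\ge n^{1/\zeta-\eta/2}.
\end{equation}
Call observation $i$ \emph{huge} if it is large and $\Phi_i>\nu^{1/\zeta-\eta}$.
By Lemma \ref{lemKM}$(iii)$ and (\ref{Jlow}),
\begin{equation}\label{nothuge}
|W_i(\psi)|\le C\ell\max(M,\nu^{1/\zeta-\eta})=o(b^\star)
\qquad\text{if $i$ is not huge.}
\end{equation}

Let $\mu'_Q$ be the expected number of $i\le2\nu$ such that
\begin{equation}\label{huge}
X_i\in B_Q,\qquad \Phi_i>\max(M_Q/C_0,\nu^{1/\zeta-\eta}).
\end{equation}
We have $\mu'_Q\le\nu^{-c_1}$ by (\ref{mu}), and
$\sum_Q\mu'_Q\le\nu^{\zeta\eta+o(1)}$ by $(T.1)$. The probability that two
indices satisfy (\ref{huge}) for the same $Q$ is at most
$\sum_Q(\mu'_Q)^2\le\nu^{-c_1+\zeta\eta+o(1)}$. This is summable over the powers
of $2$. Eventually, then, each window contains at most one huge observation.

The event (\ref{huge}) is independent of the observations other than $\xi_i$, and
omitting $\xi_i$ changes $S_n(g_t)$ by $O(M_Q)$. Apply Fact \ref{fact} to these
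other observations and to the functions $g_{t,M'}$ of the block $Q$, with
$v=CN_Q$ and $y=2\zeta\eta\log\nu$. After summation over $i$ and $Q$, the
exceptional probability is at most
$C\nu^{-2\zeta\eta}\sum_Q\mu'_Q\le\nu^{-\zeta\eta+o(1)}$, which is again
summable. Hence, with $C$ independent of $\eta$,
\begin{equation}\label{quiet}
|S_n(g_t)|\le C\sqrt\eta\,b\quad
\text{if $(x,h)\in Q$ and $B_Q$ contains a huge observation.}
\end{equation}

We now combine (\ref{dec}), (\ref{nothuge}) and (\ref{quiet}). If the window
contains no huge observation, then $|T_t|\le s_tb+o(b^\star)$ by (\ref{up}). If it
contains the huge observation $i$, then
\begin{equation}\label{one}
|T_t-K_t(X_i)W_i(\psi)|\le C\sqrt\eta\,b+o(b^\star).
\end{equation}
By (\ref{norm}), $ND_{n,h}\le\max(\sigma b,NJ_{n,h})+C\sqrt\eta\,b^\star$.

Conversely, suppose that $NJ_{n,h}\ge\sigma b$. By (\ref{nothuge}), a summand
which nearly attains $J_{n,h}$ comes from a huge observation. Then (\ref{one})
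gives $ND_{n,h}\ge NJ_{n,h}-C\sqrt\eta\,b^\star$. If $NJ_{n,h}<\sigma b$, the
required lower bound is $(i)$. Letting $\eta\downarrow0$ proves (\ref{two}). \qed

\subsection{The largest Kaplan--Meier weight}

Assume $(T.2)(i)$. The $U_i$ are then uniform on $(0,1)$, and $Z_i=z_{U_i}$
almost surely. The identity $\p(\delta=0,Z\in dz)=\bar H(z)\Lambda(dz)$ gives
\begin{equation}\label{omega}
\log\omega(u)=\int_u^1\p(\delta=0\mid Z=z_s)\,\frac{ds}s .
\end{equation}
Thus $\omega$ is regularly varying at $0$ with index $-\gamma$, and $\log\omega$
is a $1$-Lipschitz function of $\log u$. Let $U_{[j]}$, $\delta_{[j]}$ and
$X_{[j]}$ be attached to the $j$-th largest of $Z_1,\dots,Z_n$, and put
\[
\Omega_n=\prod_{j=2}^n\Big(\frac j{j-1}\Big)^{1-\delta_{[j]}} .
\]
Every weight $\delta_iw_n(Z_i)$ is at most $\Omega_n$. If $\delta_{[1]}=1$, the
weight of the largest observation equals $\Omega_n$.

\begin{prop}\label{propW}
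Under $(\mathcal I)$ and $(T.2)(i)$ alone, almost surely,
\[
\limsup_{n\to\infty}\frac{\Omega_n}{\ell_n\,\omega(\ell_n/n)}=C_\gamma .
\]
Let $B$ be a Borel set with $\liminf_{z\uparrow T_H}\p(X\in B\mid Y=z)>0$. The
upper limit is the same along the integers $n$ for which $\delta_{[1]}=1$ and
$X_{[1]}\in B$.
\end{prop}

\begin{proof}
{\it Reduction to the last observations.} Let $A$ be a large constant. For
$\nu\le n<2\nu$, put $k=\lfloor A\ell_\nu\rfloor$ and
\[
\Xi_n=\sum_{j=2}^k\delta_{[j]}d_j,\qquad
d_j=\log\frac j{j-1}\in\Big[\frac1j,\frac1{j-1}\Big].
\]
Apply Fact \ref{fact} to the indicators $\1\{U\le u\}$, $u\le2k/\nu$, with
$y=2\ell_\nu$. By the Borel--Cantelli lemma, $|nU_{[k+1]}/k-1|\le CA^{-1/2}$ for
large $n$. The factors of $\Omega_n$ with $j>k$ form the value of $w_n$ at the
$(k+1)$-th largest observation. By Lemma \ref{lemKM}$(ii)$ and (\ref{omega}),
their product is $A^{-\gamma}\omega(\ell/n)\exp\{O(A^{-1/2})\}$. The product of
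the other factors is $ke^{-\Xi_n}$. Therefore, for large $n$,
\begin{equation}\label{red}
\frac{\Omega_n}{\ell\,\omega(\ell/n)}=A^\beta\exp\{-\Xi_n+O(A^{-1/2})\},
\end{equation}
where the implied constant does not depend on $A$.

Let $\Gamma(s)=-\int_0^s\log(\gamma+\beta e^{-1/u})\,du$. Jensen's inequality
gives $s\Gamma'(s)\le\beta$. From the definition of $C_\gamma$ we get, as
$s\to\infty$,
\begin{equation}\label{Gam}
s\Gamma'(s)\to\beta,\qquad s^\beta e^{\beta-\Gamma(s)}\to\beta^\beta C_\gamma .
\end{equation}
Given $Z_1,\dots,Z_n$, the pairs $(X_{[j]},\delta_{[j]})$ are independent. The
event $\mathcal E_n=\{U_{[k]}\le n^{-1/2}\}$ has probability
$1-O(e^{-c\sqrt n})$. On it, the conditional probabilities $\beta_j$ of
$\delta_{[j]}=1$, $j\le k$, tend uniformly to $\beta$. For fixed $\tau>0$, a
Riemann sum approximation shows that, on $\mathcal E_n$,
\begin{equation}\label{mgf}
\log\E\big(e^{-\tau\ell\Xi_n}\mid Z_1,\dots,Z_n\big)
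=\sum_{j=2}^k\log\big(1-\beta_j+\beta_je^{-\tau\ell d_j}\big)
=-\tau\ell\,\Gamma(A/\tau)+o(\ell).
\end{equation}

\noindent{\it Upper bound part.} Fix $\e>0$ and put $y=\Gamma(A\beta)-\beta-\e$.
Markov's inequality and (\ref{mgf}) with $\tau=1/\beta$ give
$\p(\Xi_n\le y)\le(\log\nu)^{-1-\e/\beta+o(1)}$. For $\nu<n<2\nu$, we have
$\Xi_n=\Xi_{n-1}$ unless $Z_n$ is among the $k$ largest of $Z_1,\dots,Z_n$. By
exchangeability, this last event has probability $k/n$ and is independent of
$\Xi_n$. Hence
\[
\p\Big(\min_{\nu\le n<2\nu}\Xi_n\le y\Big)
\le(1+k)(\log\nu)^{-1-\e/\beta+o(1)},
\]
which is summable over the powers of $2$. By (\ref{red}), the upper limit in the
proposition is at most $A^\beta\exp\{\beta-\Gamma(A\beta)+\e+O(A^{-1/2})\}$. By
(\ref{Gam}), this tends to $C_\gamma$ as $A\to\infty$ and $\e\downarrow0$.

\medskip\noindent{\it Lower bound part.} Fix $0<\tau<1/\beta$, and put
$s=A/\tau$ and $y=\Gamma(s)-s\Gamma'(s)$. On $\mathcal E_n$, tilt the conditional
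law by $e^{-\tau\ell\Xi_n}$. The $\delta_{[j]}$, $2\le j\le k$, remain
independent, with success probabilities
\[
\pi_j=\frac{\beta_je^{-\tau\ell d_j}}{1-\beta_j+\beta_je^{-\tau\ell d_j}}
\le Ce^{-\tau\ell d_j}.
\]
The tilted mean $\sum d_j\pi_j$ of $\Xi_n$ converges to
\[
\int_0^A\frac{\beta e^{-\tau/u}}{\gamma+\beta e^{-\tau/u}}\,\frac{du}u
=\frac d{d\tau}\{\tau\Gamma(A/\tau)\}=y .
\]
The tilted variance is at most $\sum d_j^2\pi_j=O(k/\ell^2)\to0$. So there is a
deterministic sequence $\e_n\to0$ such that $|\Xi_n-y|\le\e_n$ has tilted
probability at least $1/2$. By (\ref{mgf}), the untilted conditional probability
of this event is at least
\[
\tfrac12\exp\{\tau\ell(y-\e_n)-\tau\ell\,\Gamma(s)+o(\ell)\}
\ge(\log n)^{-\beta\tau+o(1)}.
\]
By $(\mathcal I)$,
$\p(\delta=1,X\in B\mid Z=z)=\p(\delta=1\mid Z=z)\,\p(X\in B\mid Y=z)$, and this
is bounded away from zero near $T_H$. Since $\Xi_n$ does not involve
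$(X_{[1]},\delta_{[1]})$, we obtain
\begin{equation}\label{low}
\p\big(\Xi_n\le y+\e_n,\ \delta_{[1]}=1,\ X_{[1]}\in B\big)
\ge(\log n)^{-\beta\tau+o(1)} .
\end{equation}

Let $n_j=j^{3j}$. Form the event in (\ref{low}) from the observations with
indices in $(n_{j-1},n_j]$, using the value of $k$ attached to $n_j$. The same
lower bound applies, as $n_j-n_{j-1}\sim n_j$. These events are independent, and
their probabilities have a divergent sum because $\beta\tau<1$. So infinitely
many of them occur. On the other hand, the probability that one of the first
$n_{j-1}$ observations is among the $k$ largest at time $n_j$ is at most
$kn_{j-1}/n_j=O(j^{-3}\log j)$, which is summable. Hence the event occurs for the
full sample at infinitely many times $n_j$.

By (\ref{red}), the restricted upper limit is at least
$A^\beta\exp\{-y+O(A^{-1/2})\}$. By (\ref{Gam}), this tends to
$(\tau\beta)^\beta C_\gamma$ as $A\to\infty$. Finally let $\tau\uparrow1/\beta$.
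\end{proof}

\subsection{Proof of Theorem \ref{th2}}

By $(T.2)(ii)$, for each $\e>0$ there is an $\eta>0$ such that, for small $u$,
\begin{equation}\label{ups}
|\upsilon(u')/\upsilon(u)-1|\le\e\qquad\text{if }u^{1+\eta}\le u'\le u^{1-\eta}.
\end{equation}
Iterating (\ref{ups}) shows that $\upsilon(u)$ lies between two powers of
$\log(1/u)$. With (\ref{omega}), this gives
$\upsilon(u)\omega(u)=u^{-\gamma+o(1)}$ and $a_n=n^{\gamma+o(1)}$.

In both cases of $(T.2)(iii)$ there is a closed ball $I_0$ in the interior of $I$
such that $\p(\delta=1,X\in I_0\mid U=u)\ge c$ for small $u$. Since
$\Phi=\delta\upsilon(U)\omega(U)$, we get
$\p(X\in I_0,\Phi>y)\ge y^{-1/\gamma+o(1)}$. Conversely,
\[
\p(\Phi>y)\le\p\{\Upsilon(Y)>y^\e\}+\p\{\omega(U)>y^{1-\e}\}
\le y^{-(1-\e)/\gamma+o(1)}.
\]
Thus $(T.1)$ holds with $\zeta=1/\gamma$.

We turn to the upper bound in (\ref{Jlil}). Fix $\e>0$, and take $\eta<1$ as in
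(\ref{ups}). Almost surely, $\max_{i\le n}\Upsilon(Y_i)\le n^{o(1)}$ and
$\min_{i\le n}U_i\ge n^{-1-\eta}$ for large $n$. If $U_i>n^{-1+\eta}$, Lemma
\ref{lemKM} gives $|W_i(\psi)|\le n^{\gamma(1-\eta)+o(1)}=o(a_n)$. If
$U_i\le n^{-1+\eta}$, then (\ref{ups}) and Proposition \ref{propW} give
\[
|W_i(\psi)|\le(1+\e)\upsilon(1/n)\Omega_n\le(1+\e)^2C_\gamma a_n .
\]
In case $(a)$ of $(T.2)(iii)$, the upper bound now follows from (\ref{norm}). In
case $(b)$, the expected number of $i\le2\nu$ with $\delta_i=1$,
$U_i\le\nu^{-1+\eta}$ and $|X_i-x_0|>\e$ is $O(\nu^{1-(1-\eta)(1+c(\e))})$. This
is summable over the powers of $2$ if $\eta$ is small enough. Only points $x$
within $2\e$ of $x_0$ then matter in (\ref{norm}), and the upper bound follows
again.

For the lower bound, choose a closed ball $B$ in the interior of $I$, on which
$\Theta/f>\theta^\star-\e$, and to which Proposition \ref{propW} applies.
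Infinitely often, we have $\delta_{[1]}=1$, $X_{[1]}\in B$ and
$\Omega_n\ge(C_\gamma-\e)\ell\,\omega(\ell/n)$. Also $\log U_{[1]}\sim-\log n$
almost surely, so that $\upsilon(U_{[1]})\sim\upsilon(1/n)$. Fix $u$ with
$|K(u)|>\sup|K|-\e$. For each $h\in\HH_n$, take $x=X_{[1]}+hu\in I$ in
(\ref{norm}), and take $\psi$ such that $|\psi|$ nearly attains $\Upsilon$ at the
largest observation. Letting $\e\downarrow0$ completes the proof of (\ref{Jlil}).

For large $n$, the minimum of $b$ over $\HH_n$ is attained at $h'_n$. Hence
(\ref{Jlil}) gives $\limsup_n\sup_hJ_{n,h}/r_{n,h}=c^\star\rho$, and (\ref{two})
yields (\ref{thr}). By Theorem \ref{th1}$(i)$, the law of the logarithm holds
exactly when the left side of (\ref{thr}) is at most $\sigma$. \qed

\subsection{Proof of Theorem \ref{th3}}

Here $s_t$ is bounded away from zero. Put $V_t^2=\sum_{i\le n}\Delta_{t,i}^2$. By
Proposition \ref{propD}$(a)$,
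\begin{equation}\label{V}
V_t\ge\{1+o(1)\}s_t\sqrt N .
\end{equation}
By Proposition \ref{propD}$(b)$ and the Cauchy--Schwarz inequality, the
exceptional observations contribute at most $o(\sqrt L)V_t$ to $|T_t|$. With
Proposition \ref{propD}$(a)$ and (\ref{up}), this gives
\[
|T_t|\le\{s_t+o(1)\}b+o(\sqrt L)V_t\le\{1+o(1)\}\sqrt{2L}\,V_t .
\]
At the points provided by Proposition \ref{propD}$(c)$, only ordinary
observations contribute. There, (\ref{V}) is an asymptotic equality and
$T_t=S_n(g_t)+o(b)$. Consequently $\sup_{\psi,x}\pm T_t/(\sqrt{2L}\,V_t)\to1$,
uniformly over $h\in\HH_n$.

The ratio in the theorem equals $\pm T_t/(\sqrt{2L}\,V_t^\star)$, where
$V_t^\star$ is obtained from $V_t$ by replacing $m_t$ by $\ms(x)$. By the triangle
inequality and (\ref{den}),
\[
|V_t^\star-V_t|\le C\sqrt N\,|\ms(x)-m_t|\le C|T_t|/\sqrt N
\le C\sqrt{L/N}\,V_t=o(V_t).
\]
The theorem follows. \qed

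\subsection{Proofs of Corollaries \ref{cor1}, \ref{cor2} and \ref{cor3}}

\noindent{\it Corollary \ref{cor1}.} The order of $a_n^\circ/a_n$ follows from
(\ref{omega}). The proof of Theorem \ref{th1} uses $w_n$ only through Lemma
\ref{lemKM}$(ii)$ and $(iii)$, which are trivial for $w$. So (\ref{two}) also
holds with the true weights. Fix $\e>0$, and take $I_0$ as in the proof of
Theorem \ref{th2}. The events
\[
\Big\{\delta_n=1,\ X_n\in I_0,\ \frac\e{2n\log n}\le U_n\le\frac\e{n\log n}\Big\}
\]
are independent, and their probabilities have a divergent sum. Hence
$\Phi_n\ge\{1+o(1)\}\e^{-\gamma}a_n^\circ$ and $X_n\in I_0$ infinitely often. The
upper limit in the corollary is therefore at least $c\,\e^{-\gamma}$, with $c$
independent of $\e$. \qed

\medskip\noindent{\it Corollary \ref{cor2}.} Here $\p(\delta=0\mid Z)=\gamma$,
$\upsilon=1$ and $\omega(u)=u^{-\gamma}$. Thus $a_n=n^\gamma\ell_n^{1-\gamma}$ and
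$a_n^\circ=(n\log n)^\gamma$. Since $\log(1/(h'_n)^d)\sim(1-2\gamma)\log n$, we
have $\rho=\{c(2-4\gamma)\}^{-1/2}$. Apply Theorem \ref{th2} and Corollary
\ref{cor1}. \qed

\medskip\noindent{\it Corollary \ref{cor3}.} By (\ref{den}), (\ref{V}) and
$V_t^\star\sim V_t$, we have $\widehat s_{\psi,n,h}(x)\sqrt{2L}\ge c\,r_{n,h}$.
So $m_{\psi,h}$ may be replaced by $m_\psi$ in Theorem \ref{th3}. That theorem is
uniform in $h$, and therefore applies to the random bandwidth. \qed

\appendix
\section{Appendix}

The following statement combines Talagrand's inequality \cite{Ta}, its maximal
form obtained from \cite{MS}, and the moment bound for VC type classes in
Corollary 5.1 of \cite{CCK} (see also \cite{EM05} and \cite{GG02}).

\begin{fact}\label{fact}
Let $\GG$ be a measurable class of VC type with a bounded envelope $F$. Let $v>0$
satisfy $v\ge n\sup_{g\in\GG}Pg^2$, and put $\lambda=\log(e+nPF^2/v)$. There is a
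constant $C$, depending only on the VC type constant of $\GG$, such that for all
$y>0$,
\[
\p\Big[\max_{j\le n}\sup_{g\in\GG}|S_j(g)|>
C\big\{\sqrt{v(\lambda+y)}+(\lambda+y)\sup F\big\}\Big]\le Ce^{-y}.
\]
\end{fact}

\end{document}
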